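\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Cyclic Steepest Descent with Two Distinct Eigenvalues:\\
A Short Proof by Limiting Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent performs one exact line search every $m\ge2$
iterations and keeps the stepsize in between.  For strictly convex quadratics
whose Hessian $A$ has two distinct eigenvalues $a$ and $b$, Li and Wang showed
that an orbit terminates, converges linearly, or converges $R$-superlinearly,
according to the norms of the two eigenspace components of the initial
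gradient.  We give a simpler proof of their whole classification, which needs
no estimate of the progress made in a cycle.  In the superlinear case the
stepsizes of alternate cycles tend to $1/a$ and $1/b$.  Since
$(I-A/a)(I-A/b)=0$, the product of $2m$ consecutive iteration matrices tends to
zero, and the conclusion follows.  A separate short computation recovers the
sharp doubly exponential rate.
\end{abstract}

\section{Introduction}

Consider minimizing
\[
  q(x)=\tfrac12x^{\trans}Ax-c^{\trans}x,\qquad x\in\R^n,\quad
  A=A^{\trans}\succ0,
\]
by cyclic steepest descent (CSD), the gradient method in which each exact
line-search stepsize serves for $m$ consecutive updates.  When $A$ has two
distinct eigenvalues, Li and Wang~\cite[Theorem~3.1]{liwang} determined the
type of convergence from every starting point.  We derive their theorem from
the limits of the stepsizes and the quadratic equation satisfied by $A$.

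CSD is one of the gradient methods with retards of Friedlander, Mart\'inez,
Molina, and Raydan~\cite{friedlander}.  The case $m=2$ was studied by Raydan
and Svaiter~\cite{raydansvaiter} and by Dai~\cite{dai}, whose analysis includes
superlinear convergence in two dimensions.  From a simplified model, Dai and
Fletcher~\cite{daifletcher} predicted superlinear convergence for $n<2m$.
Gu~\cite[Theorem~2.1]{gu} proved doubly exponential convergence whenever there
are fewer than $2m$ distinct eigenvalues.  That proof uses volume estimates and
the Borel--Cantelli lemma, and it leaves out an unspecified null set of
starting points.  Some starting points do have to be left out, as the examples
in~\cite{liwangcounter} show.

The closest earlier arguments rest on a recurrence for the ratio of the two
components of the gradient.  As reported in~\cite{liwang}, Shen, Li, and
Dai~\cite[Theorem~1]{shen} derived it for $n=2$ and used it to treat the
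gradients at cycle boundaries.  Li and Wang extended it to eigenspaces of any
dimension.  Most of the work in their proof comes after the recurrence.  They
express the reduction of the squared gradient norm over a cycle as a rational
function of the ratio, and bound that function separately for small and large
ratios.  They then multiply the bounds over all cycles, extend the result to
the iterates inside a cycle, and transfer it from gradients to errors.

We keep the recurrence, which we prove again, and replace those five steps by
one passage to the limit.  The recurrence drives the stepsizes alternately to
the reciprocals of the two eigenvalues, and these two stepsizes together
annihilate every vector.  The argument concerns the iteration matrices, so it
applies directly to the errors and to all iterates at once.  The two
elementary cases and the null-set assertion are handled essentially as
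in~\cite{liwang}.

The ingredients have precedents.  That a gradient method terminates once it
has used all reciprocal eigenvalues as stepsizes is classical; see
Lai~\cite{lai}.  The approach of the gradients to eigenvectors was noted for
$m=2$ in~\cite{raydansvaiter,dai}, and Gu's proof quantifies how close the
Rayleigh quotients come to each eigenvalue.  One of our two stepsize limits
appears in the proof of~\cite[Proposition~4.1]{liwang}, where it serves to rule
out $Q$-superlinear convergence.  Commuting updates are grouped into windows of
two cycle lengths in~\cite[Theorem~3.3]{liwangcounter}, for a periodic orbit.
Our contribution is the observation that these facts make the norm estimates
unnecessary.

Section~\ref{sec:method} computes the stepsizes, and
Section~\ref{sec:classification} proves the classification.
Section~\ref{sec:rates}, which that proof does not use, recovers the rates
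found in~\cite{liwang}.

\section{Cyclic Steepest Descent and Its Stepsizes}
\label{sec:method}

Write $x_*=A^{-1}c$ for the minimizer, $e_k=x_k-x_*$ for the error, and
$g_k=Ae_k$ for the gradient.  We use the Euclidean norm and its operator norm.
Convergence is \emph{$R$-superlinear} if $\limsup_k\norm{e_k}^{1/k}$ is zero,
\emph{$R$-linear} if this number belongs to $(0,1)$, and
\emph{$Q$-superlinear} if $\norm{e_{k+1}}/\norm{e_k}\to0$.

Cycle $\ell=0,1,\ldots$ of CSD consists of the updates
\begin{equation}\label{eq:csd}
  x_{k+1}=x_k-\alpha_\ell g_k\quad(m\ell\le k<m\ell+m),\qquad
  \alpha_\ell=\frac{g_{m\ell}^{\trans}g_{m\ell}}{g_{m\ell}^{\trans}Ag_{m\ell}},
\end{equation}
and the method halts if a gradient vanishes.  Each update of cycle $\ell$
multiplies both the error and the gradient by $M_\ell:=I-\alpha_\ell A$.

From now on $A=aP+bQ$, where $0<a<b$ and $P,Q$ are nonzero orthogonal
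projectors with $P+Q=I$.  We call $Pg$ and $Qg$ the \emph{blocks} of $g$.  As
$I-A/a$ is a multiple of $Q$ and $I-A/b$ is a multiple of $P$,
\begin{equation}\label{eq:annihilate}
  (I-A/a)(I-A/b)=0.
\end{equation}

\begin{lemma}[Stepsize and ratio; cf.~\cite{shen,liwang}]
\label{lem:ratio}
If $g_0$ has two nonzero blocks, then so has every $g_k$, and the ratios
$r_\ell:=\norm{Pg_{m\ell}}/\norm{Qg_{m\ell}}$ satisfy
\begin{equation}\label{eq:ratio}
  \alpha_\ell=\frac{r_\ell^2+1}{ar_\ell^2+b},\qquad
  r_{\ell+1}=r_\ell^{1-2m}.
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $g_{m\ell}$ has two nonzero blocks.  Dividing the
numerator and denominator in~\eqref{eq:csd} by $\norm{Qg_{m\ell}}^2$ gives the
formula for $\alpha_\ell$, and hence
\begin{equation}\label{eq:matrix}
  M_\ell=\frac{b-a}{ar_\ell^2+b}\,(P-r_\ell^2Q).
\end{equation}
Thus each of the $m$ updates of the cycle keeps both blocks nonzero and divides
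the ratio of their norms by $r_\ell^2$.
\end{proof}

\section{Limiting Stepsizes and Classification}
\label{sec:classification}

\begin{theorem}[Classification of Li and Wang]
\label{thm:main}
Apply CSD with an integer cycle length $m\ge2$ to a quadratic with Hessian
$A=aP+bQ$ as above.  If $g_0=0$, the method starts at $x_*$ and makes no
update.  Every $g_0\ne0$ falls under exactly one of three cases.
\begin{enumerate}
\item One block of $g_0$ is zero.  Then $x_1=x_*$.
\item The blocks of $g_0$ are nonzero and have the same norm.  Then all
stepsizes equal $2/(a+b)$, and for all $k$
\[
  \norm{e_{k+1}}=\rho\norm{e_k},\qquad \rho:=\frac{b-a}{b+a}\in(0,1).
\]
The method does not terminate, and its convergence is $R$-linear and not
$R$-superlinear.
\item The blocks of $g_0$ are nonzero and have different norms.  Then the whole
sequence $\{x_k\}$ converges to $x_*$ $R$-superlinearly.
\end{enumerate}
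Hence the method neither terminates nor converges $R$-superlinearly precisely
when $g_0$ lies in the cone
$\mathcal E=\{g\in\R^n:\norm{Pg}=\norm{Qg}>0\}$.  This cone, and the
corresponding sets of initial errors and initial points, have Lebesgue measure
zero.
\end{theorem}

\begin{proof}
In case~1, $Ag_0=\lambda g_0$ with $\lambda\in\{a,b\}$, so
$\alpha_0=1/\lambda$ and $g_1=0$.

In case~2, \eqref{eq:ratio} and~\eqref{eq:matrix} give $r_\ell=1$,
$\alpha_\ell=2/(a+b)$, and $M_\ell=\rho(P-Q)$ for all $\ell$.  The reflection
$P-Q$ preserves norms, so $\norm{e_k}=\rho^k\norm{e_0}>0$.

In case~3, $r_\ell=r_0^{(1-2m)^\ell}$ with $r_0\ne1$ and $1-2m<-1$.  Therefore
$r_\ell\to\infty$ along one parity of $\ell$ and $r_\ell\to0$ along the other.
By~\eqref{eq:ratio}, $\alpha_\ell\to1/a$ along the first parity and
$\alpha_\ell\to1/b$ along the second.  Among any $2m$ consecutive updates,
exactly $m$ belong to even cycles and $m$ to odd cycles.  The matrices $M_\ell$
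commute, so~\eqref{eq:annihilate} yields
\begin{equation}\label{eq:limit}
  T_k:=\prod_{j=k}^{k+2m-1}M_{\lfloor j/m\rfloor}
  \;\longrightarrow\;(I-A/a)^m(I-A/b)^m=0\qquad(k\to\infty).
\end{equation}
Now $e_{k+2m}=T_ke_k$.  For any $\varepsilon>0$ we thus have
$\norm{e_{k+2m}}\le\varepsilon^{2m}\norm{e_k}$ for all large $k$, whence
$\norm{e_k}=O(\varepsilon^k)$.  As $\varepsilon$ is arbitrary,
$\norm{e_k}^{1/k}\to0$.

The nonzero polynomial $g^{\trans}(P-Q)g$ vanishes on $\mathcal E$, so
$\mathcal E$ is a null set.  So are its affine images $A^{-1}\mathcal E$ and
$x_*+A^{-1}\mathcal E$.
\end{proof}

\begin{remark}
The hypothesis $m\ge2$ enters only through $1-2m<-1$.  If $m=1$, then
$r_{\ell+2}=r_\ell$, so the stepsizes stay away from $1/a$ and $1/b$
and~\eqref{eq:limit} fails.
\end{remark}

\section{Sharp Rates}
\label{sec:rates}

The proof in~\cite{liwang} gives a doubly exponential upper bound along the
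way, and~\cite[Proposition~4.1]{liwang} finds the leading term of
$\log\norm{e_k}$.  Neither is part of Theorem~\ref{thm:main}, but both can be
read off from~\eqref{eq:matrix}.  The computation below is a Euclidean-norm
version of the one Li and Wang carry out for the larger block.

\begin{proposition}[Two-sided bound at every update]
\label{prop:rate}
In case~3 of Theorem~\ref{thm:main}, let $\nu=2m-1$, $s=|\log r_0|$, and
$L=(b-a)/a$.  Then for all $k\ge0$,
\begin{equation}\label{eq:rate}
  \Bigl(\frac{\rho}{\sqrt2}\Bigr)^{k}
  \le\frac{\norm{g_k}}{\norm{g_0}}
  \exp\Bigl(s\,\frac{\nu^{\lceil k/m\rceil}-1}{\nu-1}\Bigr)
  \le L^k.
\end{equation}
The convergence is not $Q$-superlinear.
\end{proposition}

\begin{proof}
Fix a cycle $\ell$ and write $r=r_\ell$, so that
$\max\{r,1/r\}=e^{s\nu^\ell}$.  The matrix $P-r^2Q$ turns block norms $(r,1)$
into $(r,r^2)=r\,(1,r)$.  By~\eqref{eq:matrix}, the first update of the cycle
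therefore multiplies the gradient norm by exactly
\[
  \frac{b-a}{ar+b/r}\in\bigl[\rho e^{-s\nu^\ell},\,Le^{-s\nu^\ell}\bigr].
\]
After $i$ updates of the cycle, $1\le i<m$, the ratio of the block norms is
$r^{1-2i}$.  The larger block is then the $Q$-block if $r>1$ and the $P$-block
if $r<1$.  In either case $M_\ell$ multiplies the norm of that block by
\[
  \norm{M_\ell}=\frac{(b-a)\max\{1,r^2\}}{ar^2+b}\in[\rho,L].
\]
Hence every update of the cycle after the first multiplies the gradient norm by
a number in $[\rho/\sqrt2,L]$.  Among the first $k$ updates, exactly
$\lceil k/m\rceil$ open a cycle, and multiplying the $k$ factors
gives~\eqref{eq:rate}.  Since $a\norm{e_k}\le\norm{g_k}\le b\norm{e_k}$, we
also have $\norm{e_{k+1}}/\norm{e_k}\ge a\rho/(b\sqrt2)$ whenever $m$ does not
divide $k$, which excludes $Q$-superlinear convergence.
\end{proof}

\begin{remark}
For $k=m\ell$, the upper bound in~\eqref{eq:rate} is the doubly exponential
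estimate of~\cite{liwang}.  The two bounds together give
\[
  -\log\norm{e_k}=\frac{s}{\nu-1}\,\nu^{\lceil k/m\rceil}+O(k),
\]
which contains the limits in~\cite[Proposition~4.1]{liwang}, including the
per-update exponent $\log(2m-1)/m$.
\end{remark}

\section{Conclusions}

With two distinct eigenvalues, the behavior of CSD can be read from its
stepsizes.  An eigenvector start produces the reciprocal of its eigenvalue, and
the method stops.  A balanced start produces the constant stepsize $2/(a+b)$,
and each update is a scaled reflection.  From every other nonoptimal start the
stepsizes approach a periodic schedule that solves the problem in finitely many
steps, and continuity of matrix multiplication then gives $R$-superlinear
convergence.

\section*{Disclosure of automated assistance}

This note, including its proofs, was written by Claude, an AI model made by
Anthropic.

\begin{thebibliography}{9}

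\bibitem{dai}
Y.-H. Dai, Alternate step gradient method,
\emph{Optimization} 52 (2003), 395--415.

\bibitem{daifletcher}
Y.-H. Dai and R. Fletcher, On the asymptotic behaviour of some new gradient
methods, \emph{Math. Program.} 103 (2005), 541--559.

\bibitem{friedlander}
A. Friedlander, J. M. Mart\'inez, B. Molina, and M. Raydan, Gradient method
with retards and generalizations, \emph{SIAM J. Numer. Anal.} 36 (1999),
275--289.

\bibitem{gu}
R. Gu, Doubly exponential convergence of the cyclic steepest descent method for
strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800 (2026).

\bibitem{lai}
Y.-L. Lai, Some properties of the steepest descent method (in Chinese),
\emph{Acta Math. Appl. Sinica} 4 (1981), 106--116.

\bibitem{liwang}
Y. Li and Q. Wang, Convergence of cyclic steepest descent for quadratics with
two distinct eigenvalues, arXiv:2610.15335 (2026).

\bibitem{liwangcounter}
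Y. Li and Q. Wang, Counterexamples to $R$-superlinear convergence of cyclic
steepest descent, arXiv:2610.00939 (2026).

\bibitem{raydansvaiter}
M. Raydan and B. F. Svaiter, Relaxed steepest descent and
Cauchy--Barzilai--Borwein method, \emph{Comput. Optim. Appl.} 21 (2002),
155--167.

\bibitem{shen}
Y. Shen, Q.-N. Li, and Y.-H. Dai, On the acceleration of gradient methods: the
triangle steepest descent method, arXiv:2501.16731v1 (2025).

\end{thebibliography}

\end{document}
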